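# The Shannon Ordering at Second Order for Channels with No Common Cross-Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shannon deficiency is the smallest worst-case total variation error with which one channel can be simulated from another using shared randomness. We determine its limit for $n$ uses of a channel $W$ and $m$ uses of a channel $V$ when $(nC(W)-mC(V))/\sqrt n$ converges. We assume that both channels have positive minimal dispersion and that their transition matrices have no cross-ratio in common. These assumptions hold for almost every pair of channels with at least two inputs and two outputs, and for a nontrivial binary erasure channel and a nontrivial binary symmetric channel in either order. The limit is an explicit Gaussian expression. This solves, for such pairs, a problem left open by Oufkir and Berta. At the ratio of the capacities the limit is at least $1/4$. If, in addition, each channel has a single dispersion and the ratios of dispersion to capacity agree, it is exactly $1/e$, whereas the error with non-signalling assistance tends to zero.

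## I. Introduction

Shannon [1] ordered communication channels by simulation: $W$ contains $V$ if a transmitter and a receiver who share randomness can turn $W$ into $V$. Nasser [2] characterized this ordering through the payoffs of blind randomized in the middle (BRM) games. Raginsky [3] made it quantitative. His Shannon deficiency $\delta(W,V)$ is the distance from $V$ to the set of channels that $W$ contains.

For many uses of the two channels, the first-order behavior is known. By the coding theorem and the reverse Shannon theorem [4], $\delta(W^n,V^m)$ tends to $0$ if $m/n$ stays below $C(W)/C(V)$, and to $1$ if it stays above. The strong converse exponent was found in [8]. The transition occurs when $nC(W)-mC(V)$ is of order $\sqrt n$. Its shape is known when $V$ is noiseless [5], [6] and when $W$ is noiseless [7]. When both are noisy there is a new difficulty, because the noise of $W$ might be reused as the noise of $V$.

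Oufkir and Berta [9] determined the transition when shared randomness is replaced by non-signalling correlations. They found a resonance: if the two channels have the same ratio of dispersion to capacity, the error vanishes at the ratio of the capacities. For shared randomness, which is the setting of the Shannon ordering, they proved that the same formula holds for certain erasure conversions and for the conversion of a binary symmetric channel (BSC) into itself. Using an idea of Kochman, Ordentlich and Polyanskiy [10], they also proved that it fails for a resonant conversion of a binary erasure channel (BEC) into a BSC. They left open both the general problem and the curve for BEC-to-BSC conversion.

In this paper, we determine the transition for every pair of channels that have positive minimal dispersion and no common cross-ratio (Theorem 1). The cross-ratio condition says that the two transition matrices share no nonsingular $2\times2$ submatrix with at most one zero entry, up to permuting and rescaling rows and columns. Some such condition is needed, since a channel simulates itself without error. An optimal protocol draws a rate at random and then communicates digitally at that rate. It follows that the powers of two such channels never become asymptotically Shannon-equivalent, and that the resonance of [9] is replaced by a limiting error of $1/e$.

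Most of the work is in the lower bound, for which we construct an asymptotically optimal BRM game. To find the value of this game, we prove that a strategy which wastes only $o(n)$ nats of information produces an output that is almost independent of the channel noise (Theorem 2). The cross-ratio condition is a local form of the failure of the matching conditions of Gastpar, Rimoldi and Vetterli [11]. The proof conditions on a random set of coordinates, as in Montanari [15], and uses a robust form of Talagrand's isoperimetric inequality [13], in the spirit of [14]. Rigidity results of a similar flavor are known for secure simulation without communication [16].

## II. Preliminaries

### A. Notations

All alphabets are finite and logarithms are natural. The set of channels from $\mathcal X$ to $\mathcal Y$ is $\mathrm{DMC}_{\mathcal X,\mathcal Y}$, and $W^n$ is the $n$-fold product of $W$. We write $\|\cdot\|$ for the total variation distance, $d_H$ for the Hamming distance, and $\Phi$ for the standard normal distribution function. For a vector $y$, the symbols $y_B$, $y_{<j}$ and $y_{\sim j}$ denote its coordinates in $B$, before $j$, and other than $j$.

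The letter $K$ denotes a constant that may change from line to line. It depends only on the single-letter channels and on an upper bound for $m/n$.

### B. The Shannon deficiency

Let $W\in\mathrm{DMC}_{\mathcal X,\mathcal Y}$ and $V\in\mathrm{DMC}_{\mathcal S,\mathcal T}$. A *pure strategy* is a pair of maps $f:\mathcal S^m\to\mathcal X^n$ and $g:\mathcal Y^n\to\mathcal T^m$. The channels from $\mathcal S^m$ to $\mathcal T^m$ that $W^n$ contains are the mixtures of the channels obtained from pure strategies [1], [2]. Define
$$\delta(W^n,V^m)=\min_{V'\text{ contained in }W^n}\ \max_{s\in\mathcal S^m}\|V'(\cdot|s)-V^m(\cdot|s)\|.$$
This is nonincreasing in $n$ and nondecreasing in $m$.

Let $S$ be a random element of $\mathcal S^m$, and let $l:\mathcal S^m\times\mathcal T^m\to[0,1]$ be a payoff function. Then
$$\delta(W^n,V^m)\ \ge\ \mathbb E\,l(S,T)-\max_{f,g}\mathbb E\,l(S,g(Y)),\tag{1}$$
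where $T$ is the output of $V^m$ on input $S$, and $Y$ is the output of $W^n$ on input $X=f(S)$. The maximum is the optimal payoff of a BRM game with randomizer $W^n$, once the law of $S$ is absorbed into $l$.

Deleting a repeated row of $W$ does not change the deficiency, the capacity, or the dispersions and cross-ratios defined below. We therefore assume that the rows $W(\cdot|x)$ are distinct. We write $w$ for the smallest nonzero entry of $W$.

### C. Capacity and dispersion

Let $\Pi(W)$ be the set of capacity-achieving input distributions. They all induce the same output distribution $P^*$. We have $D(W(\cdot|x)\|P^*)\le C(W)$ for every $x$, with equality on the support of each $P\in\Pi(W)$. For $P\in\Pi(W)$, put
$$v(P,W)=\sum_xP(x)\,\mathrm{Var}_{Y\sim W(\cdot|x)}\Big[\log\frac{W(Y|x)}{P^*(Y)}\Big].$$
This is also the variance of $\log\frac{W(Y|X)}{P^*(Y)}$ when $X\sim P$. The set $\Sigma(W)=\{v(P,W):P\in\Pi(W)\}$ of *dispersions* is a compact interval.

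We call $W$ *dispersive* if $\min\Sigma(W)>0$. This implies $C(W)>0$. Every channel with positive entries and positive capacity is dispersive, and so is every BEC with erasure probability in $(0,1)$.

Feinstein's lemma and the central limit theorem give the following fact [5], [6]. If $W$ is dispersive, $v\in\Sigma(W)$ and $\log M_n=nC(W)+t\sqrt n+o(\sqrt n)$, then there are codes of length $n$ and size $M_n$ in which every message is decoded correctly with probability at least $\Phi(-t/\sqrt v)-o(1)$. We also need the standard estimate behind the converse.

**Lemma 1.** *Let $W$ be dispersive. There are distributions $\Gamma_n$ on $\mathcal Y^n$ such that $\imath_W(x,y)=\log\frac{W^n(y|x)}{\Gamma_n(y)}$ has the following property. Every sequence of inputs $x\in\mathcal X^n$ has a subsequence along which, for some $v\in\Sigma(W)$ and all $t\in\mathbb R$,*
$$\limsup\ \mathbb P\big[\imath_W(x,Y)\ge nC(W)+t\sqrt n\big]\le\Phi(-t/\sqrt v),\qquad Y\sim W^n(\cdot|x).$$
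*In particular, this probability is at most $\max_{v\in\Sigma(W)}\Phi(-t/\sqrt v)+o(1)$, uniformly in $x$ and $t$.*

*Proof.* See Appendix A. ∎

### D. Cross-ratios

**Definition 1.** For a nonnegative matrix $M$, let $\mathrm{cr}(M)$ be the set of values smaller than $1$ taken by
$$\frac{M(a,c)\,M(a',c')}{M(a,c')\,M(a',c)}$$
over all indices for which $M(a,c)$, $M(a,c')$ and $M(a',c)$ are positive. Two channels have *no common cross-ratio* if the sets of their transition matrices are disjoint.

The finite set $\mathrm{cr}(M)\subset[0,1)$ is unchanged by transposition and by positive rescaling of rows and columns. It can only shrink when rows or columns are deleted. If $0\notin\mathrm{cr}(M)$, then two rows, or two columns, whose supports intersect have the same support.

A BSC with crossover probability $q\in(0,1/2)$ has the single cross-ratio $q^2/(1-q)^2$. A BEC with erasure probability in $(0,1)$ has the single cross-ratio $0$. Hence such a BEC and such a BSC have no common cross-ratio, and neither do two such BSCs with different crossover probabilities.

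Cross-ratios are nonconstant rational functions of the entries. So, for any fixed alphabets of size at least two, Lebesgue-almost every pair of channels is dispersive and has no common cross-ratio.

### E. Inequalities on product spaces

We use Pinsker's inequality in the form $\|P-P'\|^2\le\frac12D(P\|P')$. Applying Fano's inequality to each coordinate and then the Cauchy–Schwarz inequality shows that, for random words $U,U'$ of length at most $Kn$,
$$\mathbb E\,d_H(U,U')\le\epsilon n\quad\Longrightarrow\quad H(U|U')\le K\sqrt\epsilon\,n.\tag{2}$$

Let $Y=(Y_1,\dots,Y_n)$ have independent coordinates, and let $Y^{(j)}$ be obtained by resampling $Y_j$. For a function $\phi$, put $\nabla_j\phi=\phi(Y^{(j)})-\phi(Y)$. Marton's inequality [17] and the Efron–Stein inequality [18] state that, for every set $\mathcal A$ and every $\phi$,
$$\mathbb E\,d_H(Y,\mathcal A)\le\sqrt{\frac n2\log\frac1{\mathbb P[Y\in\mathcal A]}},\qquad \mathrm{Var}\,\phi(Y)\le\sum_j\mathbb E(\nabla_j\phi)_+^2.\tag{3}$$

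**Lemma 2.** *Assume that each $Y_j$ takes each of its possible values with probability at least $w$. Let $\phi$ take values in $[0,1]$, and let $\mathcal B$ be a set of outcomes. Define*
$$\mathcal E=\sum_j\mathbb E(\nabla_j\phi)^2,\qquad \mathcal E_0=\sum_j\mathbb E\big[(\nabla_j\phi)^2\,\mathbf 1\{Y\notin\mathcal B,\ Y^{(j)}\notin\mathcal B\}\big].$$
*Then $\mathrm{Var}\,\phi(Y)\le\sqrt{8/w}\,\big(\sqrt{\mathcal E_0}+\sqrt{\mathbb P[Y\in\mathcal B]\,\mathcal E}\big)$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *For every distribution $\pi$ on $\mathcal X$, we have $1-\max_x\pi(x)\le K\,I(\pi,W)$.*

*Proof.* Let $\zeta>0$ be the smallest distance between two rows of $W$. At most one row is at distance less than $\zeta/2$ from the output distribution $\pi W$. Pinsker's inequality gives
$$I(\pi,W)\ge2\sum_x\pi(x)\|W(\cdot|x)-\pi W\|^2\ge\tfrac12\zeta^2\big(1-\max_x\pi(x)\big).\qquad∎$$

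## III. The limit of the Shannon deficiency

Let $W$ and $V$ be dispersive, and put $\rho=C(W)/C(V)$. For $b\in\mathbb R$, define
$$F(r)=\max_{v\in\Sigma(W)}\Phi\Big(\frac{b-r}{\sqrt v}\Big).$$
This function decreases continuously and strictly from $1$ to $0$. For $u\in\Sigma(V)$, let $Z_u$ be a centered Gaussian variable of variance $\rho u$. Define
$$\Delta(b)=\max_{u\in\Sigma(V)}\ \max_{0\le\theta\le1}\Big\{\mathbb E\min\Big(1,\frac{\theta}{F(Z_u)}\Big)-\theta\Big\}.\tag{4}$$

**Theorem 1.** *Let $W$ and $V$ be dispersive, and let $n,m\to\infty$ in such a way that*
$$\frac{nC(W)-mC(V)}{\sqrt n}\to b\in\mathbb R.$$

*(a) We have $\limsup\delta(W^n,V^m)\le\Delta(b)$.*

*(b) If $W$ and $V$ have no common cross-ratio, then $\lim\delta(W^n,V^m)=\Delta(b)$.*

Part (a) is proved in Section IV, and part (b) in Sections V and VI.

The expression in braces in (4) is concave in $\theta$, with derivative $\mathbb E[\mathbf 1\{F(Z_u)>\theta\}/F(Z_u)]-1$. Setting the derivative to zero gives a second form of the limit:
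$$\Delta(b)=\max_{u\in\Sigma(V)}\mathbb P[Z_u>r_u],\quad\text{where $r_u$ solves}\quad\mathbb E\Big[\frac{\mathbf 1\{Z_u\le r_u\}}{F(Z_u)}\Big]=1.\tag{5}$$
Choosing $\theta=F(r)$ in (4), and using $F\le1$, gives
$$\Delta(b)\ge\mathbb P[Z_u>r]\,\big(1-F(r)\big)\qquad\text{for all }u\in\Sigma(V),\ r\in\mathbb R.\tag{6}$$

**Corollary 1.** *Let $W$ and $V$ be dispersive with no common cross-ratio, and let $0<\epsilon<1$. The largest $m$ satisfying $\delta(W^n,V^m)\le\epsilon$ is*
$$\rho n-\frac{\Delta^{-1}(\epsilon)}{C(V)}\sqrt n+o(\sqrt n).$$

*Proof.* The expression in braces in (4) is jointly continuous in $(b,u,\theta)$. It vanishes for $\theta\in\{0,1\}$, and it is strictly decreasing in $b$ for $0<\theta<1$. Since $\Delta>0$ by (6), the function $\Delta$ is continuous and strictly decreasing.

By (6), $\Delta(b)\to1$ as $b\to-\infty$. Since $\min(1,\theta/F)-\theta\le1-F$, we have $\Delta(b)\to0$ as $b\to\infty$. The claim now follows from Theorem 1 and the monotonicity of $\delta$ in $m$. ∎

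**Corollary 2.** *Let $W$ and $V$ be dispersive with no common cross-ratio. Then $\Delta(0)\ge1/4$, and for every sequence $(m_n)$,*
$$\liminf_{n\to\infty}\ \max\big\{\delta(W^n,V^{m_n}),\ \delta(V^{m_n},W^n)\big\}\ge\tfrac14.$$

*Proof.* The first claim is (6) with $r=b=0$. If $m_n\ge\rho n$, the first deficiency is at least $\delta(W^n,V^{\lceil\rho n\rceil})$. Otherwise, the second is at least $\delta(V^{\lfloor\rho n\rfloor},W^n)$. Apply Theorem 1 with $b=0$ to $(W,V)$ and to $(V,W)$. ∎

Suppose now that $\Sigma(W)=\{v\}$ and $\Sigma(V)=\{u\}$, and write $Z=Z_u$. By [9, Eq. (4)], the limiting error with non-signalling assistance is
$$\Delta_{\rm NS}(b)=\sup_r\big\{\mathbb P[Z>r]-F(r)\big\}.$$

**Corollary 3.** *Let $W$ and $V$ have single positive dispersions $v$ and $u$. For every $b$,*
$$\Delta_{\rm NS}(b)<\Delta(b)\le\Delta_{\rm NS}(b)+\frac{1-\Delta_{\rm NS}(b)}e.$$
*If $v/C(W)=u/C(V)$, then $\Delta_{\rm NS}(0)=0$ and $\Delta(0)=1/e$. If, moreover, $W$ and $V$ have no common cross-ratio, then $\delta(W^n,V^{\lfloor\rho n\rfloor})\to1/e$.*

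*Proof.* Put $D=\Delta_{\rm NS}(b)$. If $D=0$, the strict inequality holds because $\Delta>0$. If $D>0$, the supremum is attained at some $r$, and (6) gives $\Delta(b)\ge D+F(r)\,\mathbb P[Z\le r]>D$.

Next, $\mathbb P[F(Z)\le p]\le\min(1,p+D)$ for $p\in(0,1)$. Therefore
$$\mathbb E\min\Big(1,\frac\theta{F(Z)}\Big)-\theta=\theta\int_\theta^1\frac{\mathbb P[F(Z)\le p]}{p^2}\,dp\le D+\theta\Big(\log\frac{1-D}{\theta}\Big)_+\le D+\frac{1-D}e.$$
If $v=\rho u$ and $b=0$, then $F(Z)$ is uniform on $(0,1)$. In that case $D=0$ and $\Delta(0)=\max_\theta\theta\log(1/\theta)=1/e$. ∎

Combined with Theorem 1(a), this says that, for channels with single positive dispersions, shared randomness attains in the limit at least a fraction $1-1/e$ of the non-signalling success probability. By Theorem 1(b), the fraction cannot be improved. The same constant appears in the one-shot coding theorem of Barman and Fawzi [12].

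**Example 1.** Let $W$ be a BEC with erasure probability $\varepsilon\in(0,1)$, and let $V$ be a BSC with crossover probability $q\in(0,1/2)$. Put
$$\nu=\frac{\rho u}{v}=\frac{q(1-q)\log^2\frac{1-q}q}{\varepsilon\,C(V)\log2}.$$
By (5),
$$\lim_{n\to\infty}\delta(W^n,V^{\lfloor\rho n\rfloor})=\Phi(-\xi),\qquad\text{where}\quad\int_{-\infty}^{\xi}\frac{\Phi'(x)}{\Phi(-\sqrt\nu\,x)}\,dx=1.$$
This is the threshold curve asked for in [9].

## IV. Simulation at a random rate

*Proof of Theorem 1(a).* Fix $0<\eta<1/2$. Choose $r_1<\dots<r_N$, and put $I_1=(-\infty,r_1]$, $I_k=(r_{k-1},r_k]$ for $k\ge2$, and $F_k=F(r_k)$. We may arrange that $F_k\ge(1-\eta)F(r)$ for all $r\in I_k$, and that $\mathbb P[Z_u>r_N]\le\eta$ for all $u\in\Sigma(V)$.

Let $\Gamma_m$ and $\imath_V$ be given by Lemma 1 for $V$. For an input $s\in\mathcal S^m$, put
$$z(t)=\frac{\imath_V(s,t)-mC(V)}{\sqrt n},\qquad p_k=\mathbb P[z(T)\in I_k],\qquad T\sim V^m(\cdot|s).$$
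Choose weights $\mu_k$, depending on $s$, that maximize $\sum_kF_k\mu_k$ subject to $0\le\mu_k\le p_k/F_k$ and $\sum_k\mu_k\le1$.

The shared randomness is a list of independent samples from $\Gamma_m$. The protocol is as follows.

- The transmitter draws $k$ with probability $\mu_k$.
- She scans the first $M_k=\lceil n\,e^{mC(V)+r_k\sqrt n}\rceil$ samples, and accepts a sample $t$ with probability $\mathbf 1\{z(t)\in I_k\}\,e^{\sqrt n(z(t)-r_k)}$.
- She sends $k$ in $\lceil n^{1/4}\rceil$ uses of $W$. In the remaining uses, she sends the position of the first accepted sample with a code of size $M_k$.
- The receiver outputs the sample at the decoded position.

If no $k$ is drawn or no sample is accepted, she sends an arbitrary word.

Each sample is accepted with probability $p_ke^{-mC(V)-r_k\sqrt n}$. So some sample is accepted with probability at least $1-e^{-np_k}$, and the accepted sample has the law of $T$ conditioned on $z(T)\in I_k$. By Section II-C, both messages are decoded correctly with probability at least $F_k-o(1)$, whatever their values.

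The output law therefore dominates a mixture of these conditional laws with weights $\mu_k(1-e^{-np_k})(F_k-o(1))$. These weights are at most $p_k$, so the mixture is also dominated by $V^m(\cdot|s)$. Since $\mu_ke^{-np_k}\le1/(nF_N)$, the total variation error is at most $1-\sum_kF_k\mu_k+o(1)$, uniformly in $s$.

Linear programming duality gives
$$1-\sum_kF_k\mu_k=1-\min_{0\le\theta\le1}\Big\{\theta+\sum_kp_k\Big(1-\frac\theta{F_k}\Big)_+\Big\}=\max_{0\le\theta\le1}\big\{\mathbb E\,\ell_\theta(z(T))-\theta\big\},$$
where $\ell_\theta$ equals $\min(1,\theta/F_k)$ on $I_k$ and $1$ on $(r_N,\infty)$. Each $\ell_\theta$ is a nondecreasing step function with values in $[0,1]$ and jumps only at the points $r_k$.

Take a worst input $s$ for each blocklength, and pass to a subsequence along which the error tends to its upper limit. By Lemma 1, along a further subsequence there is $u\in\Sigma(V)$ with $\mathbb E\,\ell_\theta(z(T))\le\mathbb E\,\ell_\theta(Z_u)+o(1)$, uniformly in $\theta$. The choice of the $r_k$ gives
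$$\mathbb E\,\ell_\theta(Z_u)\le\mathbb E\min\big(1,\theta/F(Z_u)\big)+3\eta.$$
Hence $\limsup\delta(W^n,V^m)\le\Delta(b)+3\eta$. Let $\eta\to0$. ∎

## V. Rigidity of strategies that waste little information

In this section, $Q\in\mathrm{DMC}_{\mathcal T,\mathcal S}$ is a channel with distinct rows $Q_t=Q(\cdot|t)$ such that $\mathrm{cr}(W)\cap\mathrm{cr}(Q)=\emptyset$. It will later be the backward channel of $V$. We assume that $m/n$ is bounded.

**Theorem 2.** *Let $S$ have any distribution on $\mathcal S^m$, let $X=f(S)\in\mathcal X^n$, and let $Y$ be the output of $W^n$ on input $X$. Let $T\in\mathcal T^m$ be jointly distributed with $(S,Y)$ in any way. Assume that*
$$L:=\mathbb E\log\frac1{Q^m(S|T)}-H(S|Y)+2H(T|Y)\le\lambda n$$
*for some $0<\lambda\le1$. Then there is a map $\tau:\mathcal S^m\to\mathcal T^m$ such that*
$$\mathbb E\,d_H(T,\tau(S))\le K\lambda^{1/8}n,\qquad H(X|\tau(S))\le K\lambda^{1/32}n.$$

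When $T$ is a function of $Y$, the quantity $L$ is the average relative entropy between the posterior of $S$ given $Y$ and the product distribution $Q^m(\cdot|T)$.

The idea of the proof is the following. Suppose that changing one symbol $Y_j$ changes one symbol $T_i$. If $X_j$ is determined by the source symbols that we condition on, Bayes' rule exhibits a cross-ratio of $Q$ as a cross-ratio of $W$. Such changes must therefore be rare, and Lemma 2 then shows that $T_i$ hardly depends on the noise.

*Proof.* Fix $\kappa>0$, depending only on $W$ and $Q$, such that the rows of $Q$ are at least $3\kappa$ apart and the nonzero entries of $Q$ are at least $2\kappa$. In Step 2 we decrease $\kappa$ further, again depending only on $W$ and $Q$.

**Step 1: Labels.** For any ordering of the $m$ source coordinates, the chain rule gives
$$\sum_i\mathbb E\,D\big(P_{S_i|S_{<i},Y,T}\,\|\,Q_{T_i}\big)=\mathbb E\log\frac1{Q^m(S|T)}-H(S|Y,T),$$
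$$\sum_i\mathbb E\,D\big(P_{S_i|S_{<i},Y,T}\,\|\,P_{S_i|S_{<i},Y}\big)=I(S;T|Y).$$
The two right-hand sides add up to at most $L$. By Pinsker's inequality and the triangle inequality,
$$\sum_i\mathbb E\,\big\|P_{S_i|S_{<i},Y}-Q_{T_i}\big\|^2\le L.\tag{7}$$

Average (7) over a uniformly random ordering. Among the last $\lceil\sqrt\lambda\,m\rceil$ positions there is one, say position $k$, whose term has expectation at most $L/(\sqrt\lambda\,m)$. Given the set formed by the first $k$ coordinates, the $k$-th coordinate is uniform in that set. Hence there is a set $B$ of size $k\ge m-\sqrt\lambda\,m$ such that
$$\sum_{i\in B}\mathbb E\,\big\|P_{S_i|S_{B\setminus i},Y}-Q_{T_i}\big\|^2\le\sqrt\lambda\,n.\tag{8}$$

Relabel the coordinates so that $B=\{1,\dots,k\}$. For $i\in B$, put
$$\alpha_i=P_{S_i|S_{<i},Y},\qquad\gamma_i=P_{S_i|S_{B\setminus i},Y}.$$
Define the *label* $\Lambda_i$ to be $t$ if both $\alpha_i$ and $\gamma_i$ are within distance $\kappa$ of $Q_t$, and to be $*$ if there is no such $t$. The label is a function of $(S_{B\setminus i},Y)$.

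Call $(S,Y)$ *bad for $i$* if $\Lambda_i=*$ or $Q_{\Lambda_i}(S_i)=0$. Since $L$ is finite, $Q_{T_i}(S_i)>0$ almost surely. So (7) and (8) give
$$\sum_{i\in B}\mathbb P[(S,Y)\text{ is bad for }i]\le\sum_{i\in B}\mathbb P[\Lambda_i\ne T_i]\le K\sqrt\lambda\,n.\tag{9}$$

**Step 2: A change of label leaves the channel input uncertain.** Fix $j\le n$, and fix two letters $c,c'\in\mathcal Y$ that are possible outputs of a common input letter. For $i\in B$, let $J_i$ be the indicator that both of the following hold.

- Given $(S_{B\setminus i},Y_{\sim j})$, each of the values $Y_j=c$ and $Y_j=c'$ has positive probability.
- The two resulting values of $\Lambda_i$ are distinct letters $t,t'\in\mathcal T$, and the supports of $Q_t$ and $Q_{t'}$ intersect.

Thus $J_i$ is a function of $(S_{B\setminus i},Y_{\sim j})$. Put
$$\pi=P_{X_j|S_B,Y_{\sim j}},\qquad p=(\pi W)(c),\qquad p'=(\pi W)(c'),\qquad U_j=1-\max_x\pi(x).$$
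We claim that
$$\mathbb E[J_i\min(p,p')]\le K\,\mathbb E[J_i\min(p,p',U_j)].\tag{10}$$

Condition on a value of $(S_{B\setminus i},Y_{\sim j})$ for which $J_i=1$. Let $\mu$ be the conditional law of $S_i$. Let $\pi_a,p_a,p_a',U_a$ be the values of $\pi,p,p',U_j$ when $S_i=a$, and let $\bar p,\bar p'$ be the means of $p_a,p_a'$ under $\mu$. By Bayes' rule, the two values of $\gamma_i$ are
$$\gamma(a)=\frac{\mu(a)p_a}{\bar p},\qquad\gamma'(a)=\frac{\mu(a)p_a'}{\bar p'}.$$
They are within $\kappa$ of $Q_t$ and $Q_{t'}$ respectively.

We first show that $Q_t$ and $Q_{t'}$ have the same support. If $0\notin\mathrm{cr}(Q)$, this holds because their supports intersect. Otherwise $0\notin\mathrm{cr}(W)$, so the columns $c$ and $c'$ of $W$ have the same support. Then $wp_a'\le p_a\le p_a'/w$ for all $a$, and hence $w^2\gamma'\le\gamma\le\gamma'/w^2$. For small $\kappa$, this forces the two supports to agree.

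Since $Q_t\ne Q_{t'}$, their common support contains letters $a_1,a_2$ with
$$\chi:=\frac{Q_t(a_1)Q_{t'}(a_2)}{Q_t(a_2)Q_{t'}(a_1)}\in(0,1).$$
Then $\chi\in\mathrm{cr}(Q)$, and
$$\frac{p_{a_1}p'_{a_2}}{p_{a_2}p'_{a_1}}=\frac{\gamma(a_1)\gamma'(a_2)}{\gamma(a_2)\gamma'(a_1)}=\chi\,(1+O(\kappa)).$$

Suppose that $U_a\le\kappa\min(p_a,p_a')$ for both $a\in\{a_1,a_2\}$. Let $x_a$ be a most likely letter under $\pi_a$. We have $|W(c|x_a)-p_a|\le U_a\le\kappa p_a$, and likewise for $c'$. Therefore
$$\frac{W(c|x_{a_1})W(c'|x_{a_2})}{W(c|x_{a_2})W(c'|x_{a_1})}=\chi\,(1+O(\kappa)),$$
and all four entries are positive. For small $\kappa$ this is impossible, because $\mathrm{cr}(Q)$ is a finite set disjoint from the finite set $\mathrm{cr}(W)\cup\{1\}$.

So some $a\in\{a_1,a_2\}$ satisfies $U_a>\kappa\min(p_a,p_a')$. Since $\gamma(a)$ and $\gamma'(a)$ are at least $\kappa$, we get
$$\mu(a)\min(p_a,p'_a,U_a)\ge\kappa\min\big(\gamma(a)\bar p,\ \gamma'(a)\bar p'\big)\ge\kappa^2\min(\bar p,\bar p')\ge\kappa^2\sum_{a'}\mu(a')\min(p_{a'},p'_{a'}).$$
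This proves (10).

**Step 3: Changes of label are rare.** Keep $j,c,c'$ fixed, and let $N_J=\sum_{i\in B}J_i$. For $0\le i\le k$, let $q_i$ and $q_i'$ be the probabilities of $Y_j=c$ and $Y_j=c'$ given $(S_1,\dots,S_i,Y_{\sim j})$. Thus $q_k=p$ and $q_k'=p'$.

When $q_{i-1}q'_{i-1}>0$, let $\alpha,\alpha'$ be the values of $\alpha_i$ for $Y_j=c$ and $Y_j=c'$. Bayes' rule gives
$$\mathbb E\Big[\sqrt{q_iq_i'}\ \Big|\ S_{<i},Y_{\sim j}\Big]=\sqrt{q_{i-1}q'_{i-1}}\ \sum_a\sqrt{\alpha(a)\alpha'(a)}.$$
The last sum is at most $\sqrt{1-\|\alpha-\alpha'\|^2}$.

Let $\tilde J_i$ be the indicator that $q_{i-1}q'_{i-1}>0$ and $\|\alpha-\alpha'\|\ge\kappa$. It is a function of $(S_{<i},Y_{\sim j})$, and $\tilde J_i\ge J_i$. With $\beta=\sqrt{1-\kappa^2}$, the sequence
$$\beta^{-(\tilde J_1+\dots+\tilde J_i)}\sqrt{q_iq_i'},\qquad0\le i\le k,$$
is therefore a supermartingale whose initial value is at most $1$. Hence $\mathbb E[\beta^{-N_J}\sqrt{pp'}]\le1$, and so $\mathbb E[N_J^2\sqrt{pp'}]\le K$.

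We have $\mathbb E[W(c|X_j)W(c'|X_j)\mid S_B,Y_{\sim j}]\le\min(p,p')$. Using (10), the bound $\min(p,p',U_j)^2\le\sqrt{pp'}\,U_j$, and the Cauchy–Schwarz inequality, we obtain
$$\sum_{i\in B}\mathbb E\big[J_i\,W(c|X_j)W(c'|X_j)\big]\le K\,\mathbb E\big[N_J\min(p,p',U_j)\big]\le K\sqrt{\mathbb E\,U_j}.\tag{11}$$

By Lemma 3 and the memorylessness of the channel,
$$\sum_j\mathbb E\,U_j\le K\sum_j\big[H(Y_j|S_B,Y_{\sim j})-H(Y_j|X_j)\big]\le K\,I(X;Y|S_B).$$
Since $X$ is a function of $S$, we have $I(X;Y|S_B)\le(m-k)\log|\mathcal S|$. Thus
$$\sum_j\mathbb E\,U_j\le K\sqrt\lambda\,n.\tag{12}$$

Let $Y^{(j)}$ be obtained by resampling $Y_j$ from $W(\cdot|X_j)$. Let $\mathcal J$ be the expected number of pairs $(i,j)$, with $i\in B$, for which $(S,Y)$ and $(S,Y^{(j)})$ are both not bad for $i$ and have different labels $\Lambda_i$. For such a pair, the rows of both labels give positive mass to $S_i$. So $J_i=1$ for the letters $c=Y_j$ and $c'=Y_j^{(j)}$. Summing (11) over $j,c,c'$ and using (12) gives
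$$\mathcal J\le K\sum_j\sqrt{\mathbb E\,U_j}\le K\lambda^{1/4}n.\tag{13}$$

**Step 4: The output is almost a function of the input.** Fix $t\in\mathcal T$. For $i\in B$, let
$$\phi_i=\min\Big\{1,\ \big(2-\|\alpha_i-Q_t\|/\kappa\big)_+\Big\}.$$
Whenever $\Lambda_i\ne*$, we have $\phi_i=\mathbf 1\{\Lambda_i=t\}$.

Compare both $\alpha_i(Y)$ and $\alpha_i(Y^{(j)})$ with $P_{S_i|S_{<i},Y_{\sim j}}$. Pinsker's inequality and the chain rule give
$$\sum_{i\in B}\sum_j\mathbb E(\nabla_j\phi_i)^2\le K\sum_j\sum_{i\in B}I(S_i;Y_j|S_{<i},Y_{\sim j})\le Kn\log|\mathcal Y|.\tag{14}$$

Conditionally on $S$, the coordinates of $Y$ are independent, and each possible value has probability at least $w$. Apply Lemma 2 to $\phi_i$, taking for $\mathcal B$ the set of outputs that are bad for $i$. Sum over $i$, average over $S$, and use the Cauchy–Schwarz inequality together with (9), (13) and (14):
$$\sum_{i\in B}\mathbb E\,\mathrm{Var}(\phi_i|S)\le K\Big(\sqrt{m\mathcal J}+\lambda^{1/4}n\Big)\le K\lambda^{1/8}n.$$

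By (9), the same bound holds with $\mathbf 1\{T_i=t\}$ in place of $\phi_i$. Let $\tau_i(S)$ be a most likely value of $T_i$ given $S$. Then
$$\mathbb P[T_i\ne\tau_i(S)\mid S]\le\sum_t\mathrm{Var}\big(\mathbf 1\{T_i=t\}\mid S\big).$$
At most $\sqrt\lambda\,m$ coordinates lie outside $B$, so the first assertion follows.

**Step 5: The channel input is almost a function of $\tau$.** Write $\tau=\tau(S)$. By (2), both $H(T|\tau)$ and $H(\tau|T)$ are at most $K\lambda^{1/16}n$. Moreover,
$$H(S|\tau)\le\mathbb E\log\frac1{Q^m(S|T)}+H(T|\tau),$$
$$H(S|Y,\tau)\ge H(S|Y)-H(T|Y)-H(\tau|T).$$
Subtracting gives $I(X;Y|\tau)=I(S;Y|\tau)\le K\lambda^{1/16}n$.

Now $I(X;Y|\tau)=\sum_jI(X_j;Y_j|\tau,Y_{<j})$. By Lemma 3, the word $X$ can be estimated from $(\tau,Y)$ with at most $K\lambda^{1/16}n$ symbol errors on average. By (2), $H(X|\tau,Y)\le K\lambda^{1/32}n$. Adding $I(X;Y|\tau)$ proves the second assertion. ∎

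## VI. An asymptotically optimal BRM game

We first show that every pure strategy behaves like a digital one. It assigns to each input $s$ a rate $R(s)$, which does not depend on the channel noise. It delivers no more than this rate, and it fails when the channel carries less.

**Proposition 1.** *Let $W$ be dispersive, let $Q$ be as in Section V, and let $m/n$ be bounded. Let $S$ have any distribution $P_S$ on $\mathcal S^m$, and put*
$$\jmath(s,t)=\log\frac{Q^m(s|t)}{P_S(s)}.$$
*For a pure strategy $(f,g)$, let $X=f(S)$ and let $Y$ be the output of $W^n$. Call the event*
$$\jmath(S,g(Y))\ge nC(W)-n^{4/5}$$
*a success. There is a function $R:\mathcal S^m\to\mathbb R$ such that, outside an event of probability $o(1)$, success implies*
$$\jmath(S,g(Y))\ \le\ R(S)\ \le\ \imath_W(X,Y)+\frac{3\sqrt n}{\log n}.$$
*The term $o(1)$ is uniform in $P_S$, $f$ and $g$.*

*Proof.* We take $n$ large throughout. Let $\mathcal D_s$ be the set of outputs that give a success when $S=s$, and let
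$$\mathcal A=\{s:\ W^n(\mathcal D_s|f(s))\ge1/n\}.$$
A success with $S\notin\mathcal A$ has probability at most $1/n$. If $P_S(\mathcal A)<1/n$, there is nothing more to prove. Assume that $P_S(\mathcal A)\ge1/n$.

**Step 1: Applying Theorem 2.** In this step only, condition on $S\in\mathcal A$. Let $\hat Y$ be a point of $\mathcal D_S$ nearest to $Y$, and put $T=g(\hat Y)$. On a success, $T=g(Y)$.

By (3), $\mathbb E\,d_H(Y,\hat Y)\le\sqrt{n\log n}$. So (2) gives $H(T|Y)\le H(\hat Y|Y)\le n^{4/5}$. Since $\hat Y\in\mathcal D_S$ and $P_S(\mathcal A)\ge1/n$,
$$\mathbb E\log\frac1{Q^m(S|T)}\le H(S)+\log n-nC(W)+n^{4/5}.$$
We also have $H(S)-H(S|Y)\le nC(W)$. Hence Theorem 2 applies with $\lambda=4n^{-1/5}$. It gives a map $\tau$ for which both $\mathbb E\,d_H(T,\tau(S))$ and $H(X|\tau(S))$ are at most $Kn^{1-1/160}$.

Put $d_0=n^{1-1/200}$. Let $\mathcal A'$ be the set of $s\in\mathcal A$ for which the conditional probability of $X=f(s)$ given $\tau(S)=\tau(s)$ is at least $e^{-d_0}$. By Markov's inequality, the events $S\notin\mathcal A'$ and $d_H(T,\tau(S))>d_0$ both have probability $o(1)$.

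Return to the original distribution of $S$. We have shown that, outside an event of probability $o(1)$, success implies the event
$$E=\{S\in\mathcal A',\ d_H(g(Y),\tau(S))\le d_0\}.$$

**Step 2: The posterior gives weight to a small ball around $X$.** Let $S'$ be a conditionally independent copy of $S$ given $Y$. Put $X'=f(S')$, and let $E'$ be the event $E$ with $S'$ in place of $S$.

Consider the pairs $(x,t)=(f(s),\tau(s))$ with $s\in\mathcal A'$, and put
$$\omega(x,t)=\mathbb P[S\in\mathcal A',\ X=x,\ \tau(S)=t].$$
Each $t$ occurs in at most $e^{d_0}$ pairs. Call two pairs *adjacent* if their second components are within Hamming distance $2d_0$. Each pair is adjacent to at most $e^{Kd_0\log n}$ pairs. On $E\cap E'$, the pairs of $S$ and $S'$ are adjacent.

Let $\beta_W<1$ be the largest Bhattacharyya coefficient between two distinct rows of $W$. Take two pairs $(x,t)$ and $(x',t')$, with masses $\omega$ and $\omega'$. The probability that $S,S'\in\mathcal A'$ produce these pairs is
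$$\sum_y\frac{\omega W^n(y|x)\,\omega'W^n(y|x')}{P_Y(y)}\le\sum_y\sqrt{\omega W^n(y|x)\,\omega'W^n(y|x')}\le\frac{\omega+\omega'}2\,\beta_W^{\,d_H(x,x')}.$$
The first inequality holds because $P_Y(y)$ is at least each of the two factors in the numerator. With $d_1=n^{1-1/300}$, summing over adjacent pairs gives
$$\mathbb P\big[E\cap E'\cap\{d_H(X,X')>d_1\}\big]\le e^{Kd_0\log n}\beta_W^{\,d_1}\le n^{-2}.$$

Consider the following three events.

- $E$ holds and $\mathbb P[E'|Y]<2/n$. This has probability at most $2/n$, because $\mathbb P[E|Y]=\mathbb P[E'|Y]$.
- $E$ holds and $\mathbb P[E',\ d_H(X,X')>d_1\mid S,Y]>1/n$. This has probability at most $1/n$, by the last display.
- $P_Y(Y)<\Gamma_n(Y)/n$. This has probability at most $1/n$.

Outside these three events, $E$ implies
$$\sum_{x':\,d_H(X,x')\le d_1}P_X(x')\,W^n(Y|x')\ \ge\ \frac{P_Y(Y)}n\ \ge\ \frac{\Gamma_n(Y)}{n^2}.\tag{15}$$

**Step 3: The rate.** Put $\tilde W(c|a)=\max\{W(c|a),1/n\}$ for $a\in\mathcal X$ and $c\in\mathcal Y$. When $P_X(x)W^n(y|x)>0$, define
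$$\psi(x,y)=-\log\sum_{x':\,d_H(x,x')\le d_1}P_X(x')\,\frac{\tilde W^n(y|x')}{\tilde W^n(y|x)}.$$
For such $(x,y)$ and $n\ge1/w$, we have $\tilde W^n(y|x)=W^n(y|x)$. Since $\tilde W\ge W$, inequality (15) implies
$$\psi(X,Y)\le\imath_W(X,Y)+2\log n.\tag{16}$$

In the other direction,
$$\mathbb E\,e^{\jmath(S,g(Y))-\psi(X,Y)}\le\sum_{s,y}Q^m(s|g(y))\sum_{x'}P_X(x')\tilde W^n(y|x')\le\Big(1+\frac{|\mathcal Y|}n\Big)^n\le e^{|\mathcal Y|}.$$
So, with probability $1-o(1)$,
$$\jmath(S,g(Y))\le\psi(X,Y)+\log n.\tag{17}$$

It remains to show that $\psi(x,Y)$ is concentrated for each fixed $x$. Normalize the terms in the definition of $\psi(x,y)$ to a probability distribution on the words $x'$. Let $a_j$ be the probability that $x_j'\ne x_j$ under this distribution. Then $0\le a_j\le1$ and $\sum_ja_j\le d_1$.

Changing $y_j$ leaves unchanged the terms with $x'_j=x_j$, and multiplies each other term by at least $n^{-2}$. By Jensen's inequality, it increases $\psi$ by at most $2a_j\log n$. The Efron–Stein inequality (3) gives
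$$\mathrm{Var}\big(\psi(X,Y)\mid S\big)\le4d_1\log^2n.$$
By Chebyshev's inequality, $\psi(X,Y)$ is within $\sqrt n/\log n$ of $\mathbb E[\psi(X,Y)|S]$ with probability $1-o(1)$. Set
$$R(s)=\mathbb E[\psi(X,Y)\mid S=s]+\frac{\sqrt n}{\log n}+\log n.$$
The proposition follows from (16) and (17). ∎

*Proof of Theorem 1(b).* Fix $u\in\Sigma(V)$ and $\theta\in[0,1]$. Choose $P\in\Pi(V)$ with $v(P,V)=u$, and let $S\sim P^m$. Restrict $\mathcal S$ to the support of $P$, and $\mathcal T$ to the support of $PV$. We assign payoff zero to reconstructions that use any other letter, so the restriction does not reduce the optimal payoff.

Put $Q(s|t)=P(s)V(t|s)/(PV)(t)$. Then $\mathrm{cr}(Q)\subset\mathrm{cr}(V)$, so $W$ and $Q$ have no common cross-ratio. The payoff below depends on a reconstruction only through the corresponding rows of $Q$. We may therefore merge letters of $\mathcal T$ that have equal rows.

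With $\jmath$ as in Proposition 1, define $z(s,t)=(\jmath(s,t)-mC(V))/\sqrt n$ and
$$l(s,t)=\begin{cases}\min\Big(1,\dfrac{\theta}{F(z(s,t))}\Big)&\text{if }\jmath(s,t)\ge nC(W)-n^{4/5},\\[2mm]0&\text{otherwise.}\end{cases}$$

If $T$ is the output of $V^m$, then $\jmath(S,T)$ is a sum of $m$ independent and identically distributed variables with mean $C(V)$ and variance $u$. By the central limit theorem,
$$\mathbb E\,l(S,T)\to\mathbb E\min\big(1,\theta/F(Z_u)\big).\tag{18}$$

Now let $(f,g)$ be a pure strategy. Let $R$ be given by Proposition 1, and put $r(s)=(R(s)-mC(V))/\sqrt n$. Since $F$ is decreasing, the proposition gives
$$\mathbb E\,l(S,g(Y))\le\mathbb E\Big[\min\Big(1,\frac\theta{F(r(S))}\Big)\,\mathbf 1\Big\{\imath_W(X,Y)\ge R(S)-\frac{3\sqrt n}{\log n}\Big\}\Big]+o(1).$$
The threshold in the indicator equals $nC(W)+(r(S)-b+o(1))\sqrt n$. By Lemma 1 and the uniform continuity of $F$, the indicator has conditional expectation at most $F(r(S))+o(1)$ given $S$. Hence, uniformly in $(f,g)$,
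$$\mathbb E\,l(S,g(Y))\le\theta+o(1).\tag{19}$$

Substitute (18) and (19) into (1), and maximize over $u$ and $\theta$. This gives $\liminf\delta(W^n,V^m)\ge\Delta(b)$. Together with part (a), it proves the theorem. ∎

## VII. Discussion and open problems

For dispersive channels with no common cross-ratio, the limiting deficiency depends on $W$ only through the second-order behavior of its optimal channel codes. The following questions are not settled here.

- For pairs with a common cross-ratio, we prove only the upper bound $\Delta(b)$. It is not tight when $W=V$, nor in the erasure examples of [9]. The general limit may involve protocols that are partly digital and partly uncoded.
- With entanglement assistance, the asymptotic error lies between the non-signalling value and $\Delta(b)$. The proof of Theorem 2 uses classical posteriors and does not decide where.
- Channels of zero minimal dispersion are not covered, and we have not tried to find the speed of convergence in Theorem 1.

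## Appendix A. Proof of Lemma 1

Let $\Gamma_n$ give weight $1/2$ to $(P^*)^n$, and weight $1/2$ to the uniform mixture of the distributions $(PW)^n$ over all types $P$ of length $n$. Pass to a subsequence along which the types $P_n$ of the inputs converge to some $P$.

Suppose that $P\notin\Pi(W)$. We have
$$\imath_W(x,Y)\le\sum_j\log\frac{W(Y_j|x_j)}{(P_nW)(Y_j)}+K\log n.$$
The summands are independent and lie in $[\log w,\log n]$. Their sum has mean $nI(P_n,W)$, and $I(P_n,W)\to I(P,W)<C(W)$. By Chebyshev's inequality, the probability in the lemma tends to zero.

Suppose that $P\in\Pi(W)$. We have
$$\imath_W(x,Y)\le\sum_j\log\frac{W(Y_j|x_j)}{P^*(Y_j)}+\log2.$$
The summands are independent and uniformly bounded, and each has mean at most $C(W)$. Their average variance tends to $v(P,W)>0$. The central limit theorem gives the claim with $v=v(P,W)$.

For each fixed $t$, the bound that is uniform in $x$ follows by choosing a worst input for each $n$. It is also uniform in $t$, because the probabilities are monotone in $t$ and $\max_v\Phi(-t/\sqrt v)$ decreases continuously from $1$ to $0$. ∎

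## Appendix B. Proof of Lemma 2

Let $\phi=\sum_A\phi_A$ be the orthogonal Hoeffding decomposition over subsets $A$ of the coordinates. Put $h=\sum_{A\ne\emptyset}\phi_A/|A|$. Since $\frac12\mathbb E[\nabla_j\phi\,\nabla_jh]=\sum_{A\ni j}\mathbb E[\phi_A^2]/|A|$, we have
$$\mathrm{Var}\,\phi(Y)=\frac12\sum_j\mathbb E[\nabla_j\phi\,\nabla_jh].\tag{20}$$

We bound the gradient of $h$ pointwise. For $0<\sigma<1$ and an outcome $y$, let $\tilde Y$ have independent coordinates with laws $\nu_j=\sigma\delta_{y_j}+(1-\sigma)P_{Y_j}$, and put $N_\sigma\phi(y)=\mathbb E\,\phi(\tilde Y)$. Then $N_\sigma\phi=\sum_A\sigma^{|A|}\phi_A$, so
$$h=\int_0^1\big(N_\sigma\phi-\mathbb E\phi(Y)\big)\,\frac{d\sigma}\sigma.$$

For each $j$, choose a possible value $y_j'$. Replacing $y_j$ by $y_j'$ changes $N_\sigma\phi(y)$ by $\mathbb E[\phi(\tilde Y)\,\xi_j]$, where
$$\xi_j=\sigma\,\frac{\mathbf 1\{\tilde Y_j=y_j'\}-\mathbf 1\{\tilde Y_j=y_j\}}{\nu_j(\tilde Y_j)}.$$
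The variables $\xi_j$ are independent and centered, with variances at most $2\sigma^2/((1-\sigma)w)$. Since $|\phi|\le1$, Bessel's inequality gives
$$\sum_j\big(\mathbb E[\phi(\tilde Y)\xi_j]\big)^2\le\frac{2\sigma^2}{(1-\sigma)w}.$$
Integrating in $\sigma$ shows that, for every outcome,
$$\Big(\sum_j(\nabla_jh)^2\Big)^{1/2}\le\int_0^1\sqrt{\frac2{(1-\sigma)w}}\,d\sigma=\sqrt{8/w}.$$

Now split (20) into two parts. By the Cauchy–Schwarz inequality, the part where neither $Y$ nor $Y^{(j)}$ lies in $\mathcal B$ is at most $\sqrt{8/w}\sqrt{\mathcal E_0}$. Since $Y$ and $Y^{(j)}$ are exchangeable, the remaining part is at most
$$\mathbb E\Big[\mathbf 1\{Y\in\mathcal B\}\sum_j|\nabla_j\phi|\,|\nabla_jh|\Big]\le\sqrt{8/w}\,\sqrt{\mathbb P[Y\in\mathcal B]\,\mathcal E}.\qquad∎$$
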